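# On conservation of mass in minimization of entropy functionals

Claude

*Autonomous unpublished manuscript*

***Abstract*— The generalized minimizer of an entropy functional over a family of probability densities can have integral less than one. Among strictly convex differentiable integrands vanishing at zero, those are characterized for which this never happens, for any σ-finite measure and any finite number of moment constraints. Steepness and superlinear growth are necessary but not sufficient: one of three growth conditions must also hold, or else a single constraint besides normalization can remove nearly all the mass. A second characterization covers countably many constraints and arbitrary convex sets of densities, and yields a strictly smaller class. For steep superlinear integrands and finitely many constraints, it is also decided when the functional at the generalized minimizer is always above, or always below, the infimum.**

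## I. Introduction

Throughout, $\gamma$ is a continuous, strictly convex function on $[0,+\infty)$, differentiable on $(0,+\infty)$, with $\gamma(0)=0$. It is *steep* if $\gamma'(0)=-\infty$ and *cofinite* if $\gamma'(+\infty)=+\infty$, both derivatives being understood as limits. Given a nonzero σ-finite measure $\mu$ on a measurable space $X$, the *entropy functional* assigns to a measurable $g\geq0$ the value

$$J_\gamma(g)=\int_X\gamma(g)\,d\mu ,$$

read as $+\infty$ when the integral is undefined. For infinite $\mu$, the assumption $\gamma(0)=0$ is needed to have finite values at integrable functions [5, Lemma 9].

Let $\varphi=(\varphi_0,\dots,\varphi_d)\colon X\to\mathbb R^{1+d}$ be measurable, with $\varphi_0=1$. Write $\mathcal L_a$ for the family of functions $g\geq0$ with $\int\varphi g\,d\mu=a$, and

$$H_\gamma(a)=\inf\nolimits_{g\in\mathcal L_a}J_\gamma(g).$$

When this value is finite, all minimizing sequences converge locally in measure to one function $g_a$, the *generalized minimizer* [3]. Csiszár and Matúš [5], [6] described $g_a$, and proved the existence of a dual counterpart $h_a$, with no primal constraint qualification. Their theory has to admit unnormalized functions, since it provides only

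$$\int_X g_a\,d\mu\leq a_0 , \tag{1}$$

and the inequality can be strict for some $\gamma$ [5, Section I and Lemma 10]. This work determines exactly when (1) can be improved to an equality. The function $\gamma$ is called *conservative* if equality holds for all $\mu$, $d$, $\varphi$ and $a$ with $H_\gamma(a)$ finite.

For finite $\mu$, cofiniteness of $\gamma$ ensures equality by uniform integrability, see [2], [11], while without it mass can concentrate on a null set [1]. For infinite $\mu$, mass can also be spread thinly, and steepness is the natural remedy. The two assumptions together turn out to be insufficient. Concentration raises $J_\gamma$ at an unbounded rate per unit of mass, spreading lowers it at an unbounded rate, and a moment constraint can force the two effects to cancel.

Section II fixes notation and quotes the results used. In Section III, Theorem 1 characterizes the conservative functions by three alternative conditions on the conjugate of $\gamma$. The matching counterexamples are built in Section IV. They show that $t\ln t$ is a borderline case: perturbations of order $t$ leave it conservative, and this order cannot be enlarged. Section V identifies two of the three conditions with the two inequalities between $J_\gamma(g_a)$ and $H_\gamma(a)$. In Section VI, Theorem 4 solves the problem for arbitrary convex sets of densities, and Theorem 5 exhibits a conservative $\gamma$ that loses mass under countably many constraints.

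*Remark 1.* A condition on $\gamma$ under which Bregman convergence implies $L_1$-convergence is given in [3, Lemma 3]. Convergence of minimizing sequences is studied in [9] for nonnegative integrands, under Orlicz integrability of the constraints. For an individual problem, [4, Lemma 2] relates a deficit of mass to the boundary of the dual domain. A translation condition resembling $(A_0)$ below governs the normalization of deformed exponentials in [12]. Neither the characterizations below nor loss of mass for a steep and cofinite $\gamma$ seem to have been known.

## II. Preliminaries

**2.1.** The conjugate $\gamma^*(r)=\sup_{t\geq0}[rt-\gamma(t)]$ is nonnegative and nondecreasing, and tends to $0$ as $r\downarrow-\infty$. It vanishes exactly for $r\leq\gamma'(0)$ and is infinite for $r>\gamma'(+\infty)$. For $r<\gamma'(+\infty)$ it has a continuous derivative $u(r)$, and

$$\gamma^*(r+v)\geq\gamma^*(r)+v\,u(r),\qquad v\in\mathbb R. \tag{2}$$

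Thus $\gamma$ is steep and cofinite if and only if $0<\gamma^*<+\infty$ on $\mathbb R$. In that case $u$ is the inverse of $\gamma'$.

Let $\Delta(t,s)=\gamma(t)-\gamma(s)-\gamma'(s)(t-s)$, with $\Delta(0,0)=0$. The Bregman distance is $B_\gamma(g,h)=\int\Delta(g,h)\,d\mu$. For steep and cofinite $\gamma$,

$$\Delta(t,u(r))=\gamma(t)+\gamma^*(r)-tr,\qquad t\geq0,\ r\in\mathbb R. \tag{3}$$

The function

$$G(s,t)=\gamma(s)+\gamma(t)-2\gamma\big(\tfrac{s+t}2\big)$$

is continuous, positive for $s\neq t$, and increases as $t$ moves away from $s$. For $v>0$,

$$G(s,t)\leq\Delta(s,v)+\Delta(t,v), \tag{4}$$

the difference being $2\Delta(\frac{s+t}2,v)$. The positive part of $r$ is denoted by $|r|_+$.

**2.2.** The conjugate of $H_\gamma$ is

$$K(\vartheta)=\int_X\gamma^*(\langle\vartheta,\varphi\rangle)\,d\mu,$$

see [6, Theorem 1.1]. Hence

$$H_\gamma(a)\geq H_\gamma^{**}(a)=\sup\nolimits_\vartheta\,[\langle\vartheta,a\rangle-K(\vartheta)]. \tag{5}$$

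The next lemma collects what is needed from [5, Lemmas 7 and 10, Theorems 2 and 3]; see [6] for a detailed treatment. As usual, $dom$ denotes the set where a function is less than $+\infty$.

**Lemma 1.** *(a) If $H_\gamma(a)$ is finite then $B_\gamma(g_n,g_a)\to0$ for each minimizing sequence. There are a measurable set $Y$, off which every $g\in\mathcal L_a$ vanishes a.e., and a function $\psi=\langle\vartheta,\varphi\rangle$ such that*

$$g_a=u(\psi)\mathbf 1_Y,\qquad H_\gamma(a)=\langle\vartheta,a\rangle-\int_Y\gamma^*(\psi)\,d\mu .$$

*(b) If, moreover, $a$ is interior to $dom(H_\gamma)$ then equality holds in (5), and $g_a=u(\langle\vartheta,\varphi\rangle)$ for every maximizer $\vartheta$.*

*(c) If $H_\gamma$ never equals $-\infty$ and $H^{**}_\gamma(a)$ is finite, there is a function $h_a\geq 0$, the generalized dual maximizer, such that*

$$B_\gamma\big(h_a,u(\langle\vartheta,\varphi\rangle)\big)\leq H_\gamma^{**}(a)-\langle\vartheta,a\rangle+K(\vartheta)$$

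*whenever $\vartheta\in dom(K)$ and $\langle\vartheta,\varphi\rangle<\gamma'(+\infty)$ a.e. It equals $g_a$ if $H_\gamma(a)=H^{**}_\gamma(a)$.*

**2.3.** A sequence of functions $f_n\geq0$ is *almost dominated* if for each $\varepsilon>0$ some integrable $w\geq0$ satisfies $\limsup_n\int|f_n-w|_+\,d\mu\leq\varepsilon$. The following is a form of Vitali's theorem.

**Lemma 2.** *An almost dominated sequence of integrable functions that converges to $f$ locally in measure converges to $f$ in $L_1(\mu)$.*

*Proof.* Arguing along subsequences, assume $f_n\to f$ a.e. In

$$|f_n-f|\leq|\min(f_n,w)-\min(f,w)|+|f_n-w|_++|f-w|_+,$$

apply dominated convergence to the first term and Fatou's lemma to the last. This gives $\limsup_n\int|f_n-f|\,d\mu\leq2\varepsilon$. □

## III. Conservation of mass

Each of the following conditions requires an inequality to hold with some finite constant $c$:

$$\begin{aligned}
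(A_+)&\qquad \gamma^*(2r)\leq c\,\gamma^*(r), && r\geq0,\\
(A_-)&\qquad \gamma^*(r/2)\leq c\,\gamma^*(r), && r\leq0,\\
(A_0)&\qquad \gamma^*(r+1)\leq c\,\gamma^*(r), && r\in\mathbb R.
\end{aligned}$$

For steep and cofinite $\gamma$, the first restricts $\gamma$ only near $+\infty$, the second only near $0$, and the third at both ends. The function $t\ln t$ satisfies the third alone.

**Theorem 1.** *The function $\gamma$ is conservative if and only if it is steep, cofinite, and satisfies at least one of $(A_+)$, $(A_-)$, $(A_0)$. In that case, whenever $H_\gamma(a)$ is finite, every minimizing sequence converges to $g_a$ in $L_1(\mu)$. Also, $\int h_a\,d\mu=a_0$ under the hypotheses of Lemma 1(c), even if the duality gap is positive.*

Necessity is contained in Theorem 2 below. Sufficiency rests on a standard use of Fenchel's inequality.

**Lemma 3.** *Suppose that for some $\psi=\langle\vartheta,\varphi\rangle$ the function $\gamma^*(\psi+M)$ is integrable for all $M\geq0$. If $g_n\in\mathcal L_{b_n}$, with $b_n$ bounded and $J_\gamma(g_n)$ bounded above, then $g_n$ is almost dominated.*

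*Proof.* By Fenchel's inequality and $\gamma^*\geq0$,

$$Mg_n-\gamma^*(\psi+M)\leq\gamma(g_n)-\psi g_n+\gamma^*(\psi).$$

The right-hand side is nonnegative. Its integral $J_\gamma(g_n)-\langle\vartheta,b_n\rangle+K(\vartheta)$ is at most a constant $C$ independent of $n$ and $M$. Thus $\int|g_n-w|_+\,d\mu\leq C/M$ for $w=\gamma^*(\psi+M)/M$. □

*Proof of Theorem 1, sufficiency.* First, there is $\lambda>0$ such that

$$\sup\nolimits_{r\in\mathbb R}\ \gamma^*(\lambda r+M)/\gamma^*(r)<+\infty,\qquad M\geq0. \tag{6}$$

As $\gamma^*$ is positive and continuous, only large $|r|$ matter.

- Under $(A_+)$ take $\lambda=2$. Then $2r+M\leq r$ for $r\leq-M$, and $2r+M\leq4r$ for $r\geq M$.
- Under $(A_-)$ take $\lambda=\frac12$. Then $\frac r2+M\leq r$ for $r\geq2M$, and $\frac r2+M\leq\frac r4$ for $r\leq-4M$.
- Under $(A_0)$ take $\lambda=1$ and iterate the inequality.

By (6), if $\vartheta\in dom(K)$ then $\lambda\vartheta$ satisfies the hypothesis of Lemma 3.

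Let $H_\gamma(a)$ be finite and $a\ne0$, the case $a=0$ being trivial. After restricting $\mu$ to the set $Y$ of Lemma 1(a), $dom(K)$ is nonempty. Lemmas 3 and 2 show that minimizing sequences converge to $g_a$ in $L_1(\mu)$, whence equality holds in (1).

Under the hypotheses of Lemma 1(c), $H_\gamma$ is proper, so $H^{**}_\gamma$ is its lower semicontinuous hull [10, Theorem 12.2]. Choose $b_n\to a$ and $g_n\in\mathcal L_{b_n}$ with $J_\gamma(g_n)\to H_\gamma^{**}(a)$. Let $\vartheta_m\in dom(K)$ be a maximizing sequence in (5), and $f_m=u(\langle\vartheta_m,\varphi\rangle)$. Then $B_\gamma(h_a,f_m)\to0$. By (3),

$$B_\gamma(g_n,f_m)=J_\gamma(g_n)-\langle\vartheta_m,b_n\rangle+K(\vartheta_m),$$

which tends to $0$ when first $n\to\infty$ and then $m\to\infty$. On account of (4), $\int G(h_a,g_n)\,d\mu\to0$ along a subsequence, and $g_n\to h_a$ a.e. along a further one. Lemmas 3 and 2 give $\int h_a\,d\mu=a_0$. □

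*Remark 2.* For any steep and cofinite $\gamma$, the hypothesis of Lemma 3 holds if $\mu$ is finite, with $\vartheta=0$. It also holds if $\vartheta$ is interior to $dom(K)$, because for $\delta>0$ the function $\gamma^*(r+M)$ is bounded by a multiple of $\gamma^*((1-\delta)r)+\gamma^*((1+\delta)r)$. Counterexamples for such $\gamma$ therefore need an infinite measure and a dual domain with empty interior.

## IV. Loss of mass

In the next two lemmas, $X=\mathbb R$, $\varphi(x)=(1,x)$ and $\tau=(0,1)$, so that $u(\langle\tau,\varphi\rangle)=u$.

**Lemma 4.** *Let $\tau\in dom(K)$ and $x<\gamma'(+\infty)$ for $\mu$-a.e. $x$. Let $a=(1,a_1)$, where $\mu$ charges both $(-\infty,a_1)$ and $(a_1,+\infty)$. Suppose that for every $\vartheta\in dom(K)$ the function $\langle\vartheta-\tau,\varphi\rangle u$ is integrable and*

$$\int\langle\vartheta-\tau,\varphi\rangle\,u\,d\mu\geq\langle\vartheta-\tau,a\rangle. \tag{7}$$

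*Then $a$ is interior to $dom(H_\gamma)$, $H_\gamma(a)=a_1-K(\tau)$, and $g_a=h_a=u$.*

*Proof.* Take a bounded set of finite positive measure on each side of $a_1$. The nonnegative combinations of the two indicator functions have finite $J_\gamma$, and their moment vectors fill a neighborhood of $a$. By (2) and (7), $K(\vartheta)\geq K(\tau)+\langle\vartheta-\tau,a\rangle$ on $dom(K)$. Thus $\tau$ is a maximizer in (5). As (5) also shows that $H_\gamma$ never equals $-\infty$, Lemma 1(b),(c) applies. □

The construction of the measures below adapts the usual way of exploiting failure of a doubling condition in Orlicz spaces [8]. Each measure cuts off one part of the dual domain.

**Lemma 5.** *Let $\gamma$ be steep and cofinite, and $V(r)=\gamma^*(r)+(1+|r|)u(r)$.*

*(a) If $(A_+)$ fails, there is a discrete measure $\mu_+$ with atoms tending to $+\infty$ such that $V$ is integrable and $K(\vartheta)=+\infty$ whenever $\vartheta_1>1$.*

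*(b) If $(A_-)$ fails, there is a discrete measure $\mu_-$ with atoms tending to $-\infty$ such that $V$ is integrable and $K(\vartheta)=+\infty$ whenever $\vartheta_1<1$.*

*(c) If $(A_0)$ fails, there is a discrete measure $\mu_0$ such that $\gamma^*+u$ is integrable and $K(\vartheta_0,1)=+\infty$ whenever $\vartheta_0>0$.*

*Proof.* Fix $0<\delta<1$. By (2),

$$V(r)\leq\tfrac4\delta\,\gamma^*\big(r+\tfrac\delta2|r|\big),\qquad|r|\geq1.$$

Suppose that $\gamma^*(r+\delta|r|)/V(r)$ is bounded for $r\geq1$. Then $\gamma^*(qv)/\gamma^*(v)$ is bounded for large $v$, where $q=(1+\delta)/(1+\delta/2)>1$. By continuity it is bounded for all $v\geq0$, and iteration gives $(A_+)$. Likewise, boundedness for $r\leq-1$ gives $(A_-)$, using $q=(1-\delta)/(1-\delta/2)<1$.

Let $\delta_n=1/(n+1)$, $n\geq1$. It follows that there are points $r_n\geq n$ in case (a), and $r_n\leq-n$ in case (b), with

$$\gamma^*(r_n+\delta_n|r_n|)\geq2^nV(r_n).$$

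Place the mass $2^{-n}/V(r_n)$ at $r_n$. Then $V$ is integrable. For $\vartheta$ as in the respective assertion, $\vartheta_0+\vartheta_1r_n\geq r_n+\delta_n|r_n|$ eventually. Hence all but finitely many terms of the series $K(\vartheta)$ are at least $1$.

For (c), inequality (2) gives $(\gamma^*+u)(r)\leq\frac2\delta\gamma^*(r+\frac\delta2)$. If $\gamma^*(r+\delta)/(\gamma^*+u)(r)$ were bounded, so would be $\gamma^*(v+\frac\delta2)/\gamma^*(v)$, implying $(A_0)$. Thus there are points with $|r_n|\geq n$ and $\gamma^*(r_n+\delta_n)\geq2^n(\gamma^*+u)(r_n)$. Place the mass $2^{-n}/(\gamma^*+u)(r_n)$ at $r_n$ and conclude as before. □

**Theorem 2.** *Suppose $\gamma$ violates the condition of Theorem 1, and let $0<\varepsilon<1$. There exist a measure on a countable set, a map $\varphi$ with $d\leq1$, and an interior point $a$ of $dom(H_\gamma)$ with $a_0=1$ and $H_\gamma(a)$ finite, such that $g_a=h_a$ and $\int g_a\,d\mu\leq\varepsilon$.*

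*If $\gamma$ is steep and cofinite, one discrete measure on $\mathbb R$, with $\varphi(x)=(1,x)$, gives $\int g_a\,d\mu=\varepsilon$ for all $a=(1,a_1)$.*

*Proof.* The first two cases are the familiar spreading and concentration effects.

If $\gamma$ is not steep, take the counting measure on $\mathbb N$, $d=0$ and $a=1$. Then $K(\vartheta)$ is $0$ for $\vartheta\leq\gamma'(0)$ and $+\infty$ otherwise. By Lemma 1, $g_a=h_a=u(\gamma'(0))=0$.

If $\beta=\gamma'(+\infty)$ is finite, let $r_n>\gamma'(0)$ increase strictly to $\beta$. Give these points positive masses so small that $\int(\gamma^*+u)\,d\mu\leq\varepsilon$. Put $\varphi(x)=(1,x)$,

$$b=\int\varphi u\,d\mu,\qquad a=b+(1-b_0)(1,\beta).$$

Then $a_0=1$ and $r_1<a_1<\beta$. Each $\vartheta\in dom(K)$ satisfies $\vartheta_0+\vartheta_1r_n\leq\beta$ for all $n$. In the limit, $\langle\vartheta-\tau,(1,\beta)\rangle\leq0$, which yields (7). By Lemma 4, $g_a=h_a=u$.

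In the remaining case $\gamma$ is steep and cofinite, and all three conditions fail. Let $\mu$ be the multiple of $\mu_++\mu_-+\mu_0$ with $\int u\,d\mu=\varepsilon$. By Lemma 5 and the monotonicity of $\gamma^*$,

$$dom(K)=\{(\vartheta_0,1)\colon\vartheta_0\leq0\}. \tag{8}$$

For any $a=(1,a_1)$, inequality (7) now reads $\vartheta_0\varepsilon\geq\vartheta_0$, and thus holds. The atoms are unbounded in both directions, so Lemma 4 gives $g_a=h_a=u$. □

This completes the proof of Theorem 1. In the last case, replacing each atom by an interval whose length equals its mass leaves $K$ unchanged. The same loss therefore occurs for Lebesgue measure on a half-line, with a step function $\varphi_1$.

In the following explicit instance, normalization is the only thing lost.

*Example 1.* Let $\gamma'(t)=\operatorname{sgn}(\ln t)\sqrt{|\ln t|}$. Then $\gamma$ is steep and cofinite, and $u(r)=e^{r|r|}$. Take $\varphi(x)=(1,x)$, $0<\varepsilon<1$ and

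$$\mu(dx)=\frac{2\varepsilon}{\pi}\,\frac{e^{-x|x|}}{(1+x^2)^2}\,dx .$$

As $\gamma^*/u$ is bounded, $K(\tau)$ is finite. If $\vartheta$ is outside the half-line in (8), then for some $\delta>0$ the inequality $\vartheta_0+\vartheta_1x\geq x+2\delta$ holds near $+\infty$ or near $-\infty$. There $\gamma^*(\vartheta_0+\vartheta_1x)\geq\delta u(x+\delta)$ by (2), and $u(x+\delta)/u(x)$ grows exponentially in $|x|$. Hence (8) holds.

For $a=(1,0)$, Lemma 4 gives $g_a=u$. Thus $\int xg_a\,d\mu=0$ and, by (3), $J_\gamma(g_a)=-K(\tau)=H_\gamma(a)$, whereas $\int g_a\,d\mu=\varepsilon$.

The behavior of $\gamma$ at either end can compensate for that at the other.

*Example 2.* For $\alpha,\beta>0$, let $\gamma'(t)$ equal $-|\ln t|^\alpha$ on $(0,1]$ and $(\ln t)^\beta$ on $[1,+\infty)$. Conditions $(A_+)$ and $(A_-)$ fail, for they allow only polynomial growth and polynomial decay of $\gamma^*$, respectively. If $\alpha,\beta\geq1$ then $u(r+1)\leq e^2u(r)$, and integration gives $(A_0)$. Otherwise $u(r+1)/u(r)$ tends to $+\infty$ at one end, and so does $\gamma^*(r+1)/\gamma^*(r)$, by l'Hôpital's rule.

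Hence $\gamma$ is conservative exactly when $\alpha\geq1$ and $\beta\geq1$. If $\gamma'$ is changed to $t-1$ on $[1,+\infty)$, then $\gamma$ is conservative for every $\alpha$, by $(A_+)$. If it is changed instead to $1-t^{-1/2}$ on $(0,1]$, then $\gamma$ is conservative for every $\beta$, by $(A_-)$.

**Corollary 1.** *If $|\gamma(t)-t\ln t|\leq ct$ for some $c$ and all $t>0$, then $\gamma$ is conservative. For every function $\omega\geq0$ with $\omega(t)\to+\infty$ as $t\to+\infty$, there is a steep, cofinite, nonconservative $\gamma$ with*

$$t\ln t\leq\gamma(t)\leq t\ln t+t\,\omega(t),\qquad t>0.$$

*Proof.* A linear term in $\gamma$ does not affect $g_a$. So $t\ln t$ can be replaced by $t\ln t-t$, whose conjugate is $e^r$. In the first assertion, $e^{r-c}\leq\gamma^*(r)\leq e^{r+c}$, and Theorem 1 applies with $(A_0)$.

For the second, choose disjoint intervals $[y_n,y_n+n]$, $n\geq2$, with $y_n>0$ increasing and $\omega(t)\geq n$ for $t\geq e^{y_n}$. Let $\rho$ be the continuous function that equals the identity off these intervals, is linear on $[y_n,y_n+1]$ and $[y_n+1,y_n+n]$, and has $\rho(y_n+1)=y_n+n-1$. Define $\gamma$ by $\gamma'(t)=\rho(\ln t)$. The required bounds follow by integrating $0\leq\rho(\ln v)-\ln v\leq\omega(t)$ over $0<v\leq t$.

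Since $u(r)\leq e^r$, $u(y_n+n-1)=e^{y_n+1}$ and $u(y_n+n)=e^{y_n+n}$,

$$\gamma^*(y_n+n-1)\leq n\,e^{y_n+1},\qquad\gamma^*(y_n+n+1)\geq e^{y_n+n}.$$

These inequalities exclude $(A_0)$, and the second one excludes $(A_+)$. Finally, $(A_-)$ fails because $\gamma^*(r)=e^r$ for $r\leq0$. □

## V. Entropy of the generalized minimizer

Even for $\gamma(t)=t\ln t$, the value $J_\gamma(g_a)$ can differ from $H_\gamma(a)$; see the discussion of entropy loss in [7]. The two doubling conditions control the two signs of this difference.

**Theorem 3.** *Let $\gamma$ be steep and cofinite. The inequality $J_\gamma(g_a)\geq H_\gamma(a)$ holds for all $\mu,d,\varphi,a$ with $H_\gamma(a)$ finite if and only if $(A_+)$ holds. The opposite inequality holds for all of them if and only if $(A_-)$ holds.*

*Proof.* Restrict $\mu$ to $Y$ and take $\psi=\langle\vartheta,\varphi\rangle$ as in Lemma 1(a). For a minimizing sequence $g_n$ and a measurable $v\geq0$, Fenchel's inequality and (3) give

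$$v\,g_n\leq\gamma^*(\psi+v)+\Delta(g_n,g_a).$$

If $\gamma^*(\psi+v)$ is integrable, $vg_n$ is thus almost dominated and converges to $vg_a$ in $L_1(\mu)$.

Under $(A_+)$ this applies to $v=|\psi|_+$. Since $\int\psi g_n\,d\mu=\langle\vartheta,a\rangle$, Fatou's lemma for $|{-\psi}|_+g_n$ shows that $\psi g_a$ is integrable, with integral at least $\langle\vartheta,a\rangle$. By (3), $\gamma(g_a)=\psi g_a-\gamma^*(\psi)$, and hence $J_\gamma(g_a)\geq H_\gamma(a)$. Under $(A_-)$, take $v=\frac12|{-\psi}|_+$ and apply Fatou's lemma to $|\psi|_+g_n$.

If $(A_+)$ fails, let $\mu$ be the multiple of $\mu_+$ with $\int u\,d\mu=1$. Put $b=\int\varphi u\,d\mu$ and $a=b+(0,\eta)$, with any $\eta>0$. Inequality (7) holds because $\vartheta_1\leq1$ on $dom(K)$. By Lemma 4, $g_a=u$ and

$$H_\gamma(a)=b_1+\eta-K(\tau)=J_\gamma(g_a)+\eta .$$

If $(A_-)$ fails, use $\mu_-$ and $\eta<0$ in the same way. □

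## VI. Infinitely many constraints

Let $\mathcal S$ be a convex set of probability densities on which $J_\gamma$ has a finite infimum $H$. Minimizing sequences $g_n$ are taken with $J_\gamma(g_n)$ finite. The classical midpoint argument, cf. [3], gives

$$\int G(g_m,g_n)\,d\mu\leq J_\gamma(g_m)+J_\gamma(g_n)-2H\to0,\qquad m,n\to\infty. \tag{9}$$

Here $\mu(g_n>M)\leq1/M$, and $G$ has a positive lower bound on $\{s,t\leq M,\ |s-t|\geq\delta\}$ for each $\delta>0$. Hence $g_n$ is Cauchy in measure. Interlacing shows that its limit $g_{\mathcal S}$, the generalized minimizer, is the same for all minimizing sequences.

Let

$$N(s,t)=s+|\gamma(s)|+G(s,t).$$

The following conditions require an inequality to hold for all $s,t\geq0$, with some finite $c$:

$$(C_+)\ \ \gamma(t)\leq c\,N(s,t),\qquad(C_-)\ \ {-\gamma(t)}\leq c\,N(s,t),\qquad(C_0)\ \ t\leq c\,N(s,t).$$

**Theorem 4.** *If $\gamma$ is steep, cofinite, and satisfies at least one of $(C_+)$, $(C_-)$, $(C_0)$, then for every $\mu$ and $\mathcal S$ as above all minimizing sequences converge in $L_1(\mu)$, and $\int g_{\mathcal S}\,d\mu=1$.*

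*Otherwise, for each $0<\varepsilon<1$ there is such a set $\mathcal S$ with $\int g_{\mathcal S}\,d\mu\leq\varepsilon$. It can be defined on a countable space by at most countably many moment constraints, each given by a bounded function.*

*Proof.* If $\gamma$ is not steep or not cofinite, the first two examples in the proof of Theorem 2 serve. Assume therefore that it is both. Then for each $\delta>0$ there is $c_\delta$ such that

$$t\leq\delta|\gamma(t)|+c_\delta N(s,t),\qquad s,t\geq0. \tag{10}$$

Indeed, the first term suffices for $t$ outside a compact subset of $(0,+\infty)$. For $t$ in that subset, $N$ is bounded away from zero, being continuous, positive and at least $s$.

*Sufficiency.* Let $g_n$ be minimizing. Under $(C_0)$,

$$g_n\leq c\,(g_m+|\gamma(g_m)|)+c\,G(g_m,g_n).$$

Fixing a large $m$, (9) shows that $g_n$ is almost dominated.

Under $(C_+)$ or $(C_-)$, the same substitution bounds the integrals of the positive, respectively negative, parts of $\gamma(g_n)$. As $J_\gamma(g_n)$ is bounded, $C=\sup_n\int|\gamma(g_n)|\,d\mu$ is finite. By (10), the function $w=c_\delta(g_m+|\gamma(g_m)|)$ satisfies

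$$\int|g_n-w|_+\,d\mu\leq\delta C+c_\delta\int G(g_m,g_n)\,d\mu .$$

Choosing $\delta$ small and then $m$ large shows again that $g_n$ is almost dominated. Lemma 2 applies in all cases.

*Necessity.* Suppose all three conditions fail. To a pair $(s,t)$ with a weight $w>0$, assign the *mass increment* $w(t-s)$, the *entropy increment* $w(\gamma(t)-\gamma(s))$, and the *cost* $wN(s,t)$.

As $(C_0)$ fails, there are pairs with $N(s,t)/t\to0$, and then $s/t\to0$. Hence the mass increment $2$ is available at arbitrarily small cost.

As $(C_+)$ and $(C_-)$ fail, there are pairs with $\gamma(t)$ of either prescribed sign and $N(s,t)/|\gamma(t)|\to0$. Along them $s$ and $\gamma(s)$ are $o(|\gamma(t)|)$, and so is $t$, by (10). Hence any nonzero entropy increment is available with cost and mass increment arbitrarily close to zero.

For $n\geq1$ let $\kappa_n=\varepsilon4^{-n-1}$. Choose a first weighted pair with mass increment $2$ and cost at most $\kappa_n/2$. Let $E_n$ be its entropy increment, and pick $\eta_n\neq E_n$ in $[2^{-n},2^{1-n}]$. Choose a second weighted pair with entropy increment $\eta_n-E_n$, mass increment in $[-1,1]$, and cost at most $\kappa_n/2$.

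Let $X_n$ consist of two atoms whose masses are these two weights, and let $X$ be the disjoint union of the blocks $X_n$. The chosen pairs define functions $s,t$ on $X$ with

$$\int_{X_n}N(s,t)\,d\mu\leq\kappa_n,\qquad1\leq\int_{X_n}(t-s)\,d\mu\leq3,\qquad\int_{X_n}[\gamma(t)-\gamma(s)]\,d\mu=\eta_n. \tag{11}$$

Let $\mathcal S$ consist of the probability densities that on each $X_n$ have the form $s+y(t-s)$, with $y\in\mathbb R$ depending on $n$. Since $X_n$ has two points and $t\neq s$ there, this is one moment constraint per block, given by a function supported on that block.

The numbers $y$ for which $s+y(t-s)\geq0$ on $X_n$ form a closed interval $I_n\supseteq[0,1]$. Nonnegativity at the first atom forces $y\geq-\kappa_n$. On $I_n$ define the continuous convex function

$$j_n(y)=\int_{X_n}\gamma\big(s+y(t-s)\big)\,d\mu .$$

By (11), $|j_n(0)|\leq\kappa_n$. The concave function $j_n(0)+\eta_ny-j_n(y)$ vanishes at $0$ and $1$, and is at most $\kappa_n/2$ at $\frac12$. It is therefore at most $\kappa_n$ everywhere, that is,

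$$j_n(y)\geq j_n(0)+\eta_ny-\kappa_n,\qquad y\in I_n.$$

Consequently, $j_n$ attains its minimum at a point $y_n\leq\kappa_n/\eta_n$, and $|j_n(y_n)|\leq3\kappa_n$.

Let $h=s+y_n(t-s)$ on $X_n$, and $H=\sum_nj_n(y_n)$, a finite number. The integrals of both $s$ and $h$ over $X_n$ are at most

$$\kappa_n+3\kappa_n/\eta_n\leq\varepsilon2^{-n}. \tag{12}$$

If $g\in\mathcal S$ and $J_\gamma(g)<+\infty$, the integral of $\gamma(g)$ exists and is the sum of its parts over the blocks. Thus $J_\gamma\geq H$ on $\mathcal S$.

Define $g_k$ to equal $h$ on the blocks $n<k$, to equal $s$ on the blocks $n>k$, and to equal $s+y(t-s)$ on $X_k$. Its integral is at most $\varepsilon$ for $y=0$, by (12), and at least $1$ for $y=1$, by (11). Choose $y\in[0,1]$ so that $g_k\in\mathcal S$. Then $\gamma(g_k)$ is integrable, and the convexity of $j_k$ gives

$$J_\gamma(g_k)\leq\sum_{n<k}j_n(y_n)+\eta_k+\sum_{n\geq k}\kappa_n .$$

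The right-hand side tends to $H$. Hence $H$ is the infimum and $g_k$ is a minimizing sequence. It converges to $h$ pointwise, so $g_{\mathcal S}=h$. By (12), $\int h\,d\mu\leq\varepsilon$. □

By Theorem 2, a function $\gamma$ that conserves mass for $d\leq1$ does so for every finite $d$. This does not extend to countably many constraints.

**Theorem 5.** *There is a conservative function $\gamma$ such that, for each $\varepsilon>0$, some family of probability densities given by countably many moment constraints has a generalized minimizer with integral at most $\varepsilon$.*

*Proof.* Let $t_0=2$, $t_{n+1}=t_n^3$ and $s_n=t_n+1/t_{n+1}$. Put $\gamma(t)=t\ln t-t$ on $[0,1]$. On $[1,+\infty)$, let $\gamma'$ interpolate linearly between the values

$$\gamma'(1)=0,\qquad\gamma'(t_n)=t_n,\qquad\gamma'(s_n)=t_{n+1}-1/t_{n+1},\qquad n\geq0.$$

Then $\gamma'$ is continuous and strictly increasing, and $\gamma$ is steep and cofinite.

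The inequality $\gamma'(t)\geq t-1$ holds at the nodes, and hence for all $t\geq1$. For $r\geq0$, therefore, $1\leq u(r)\leq r+1$ and $\gamma^*(r)\geq r+1$, so that

$$\gamma^*(r+1)\leq\gamma^*(r)+u(r+1)\leq3\gamma^*(r).$$

Since $\gamma^*(r)=e^r$ for $r\leq0$, condition $(A_0)$ holds. By Theorem 1, $\gamma$ is conservative.

Condition $(C_-)$ fails because $N(0,t)=t\ln2$ for $t\leq1$. Further, $|\gamma(s_n)|\leq t_n^2$. Also $G(s_n,t_{n+1})\leq1$, since $\gamma'$ varies by $1/t_{n+1}$ on $[s_n,t_{n+1}]$. Thus

$$N(s_n,t_{n+1})\leq t_n^2+t_n+2=o(t_{n+1}).$$

This excludes $(C_0)$, and also $(C_+)$ because $\gamma(t)\geq t$ for large $t$. Theorem 4 completes the proof. □
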